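# Robust stalling of projection-based consensus on the unit sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete-time algorithm in which each agent of a strongly connected network normalizes a conical combination of unit vectors in $\mathbb R^d$. On the circle, and on the complete graph, generic weights are known to leave only consensus and antipodal fixed points. We ask how far from complete a graph must be before the algorithm can *stall*, that is, converge exponentially to a non-consensus point for a set of weights and initial points of positive measure. Call an agent partially informed if it does not use the states of all other agents. Our first result is that, for $d\ge3$, the least number of partially informed agents that permits stalling is exactly $\max\{6,2d-2\}$. Our second result is that the least number that permits fixed points of rank $m\ge3$, for a set of weights of positive measure, is exactly $2\lceil m/2\rceil+2$. Stalling also occurs on symmetric graphs of arbitrarily high connectivity, under arbitrarily strong diagonal dominance.

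## 1 Introduction

A consensus algorithm is usually stopped when the states no longer change. For linear averaging on a strongly connected graph this is safe, because all fixed points are consensus points. When the states are unit vectors, such as headings or oscillator phases, other fixed points may exist. It is then less clear what can be inferred when the agents come to rest.

We study this question for the projection-based algorithm of Thunberg and Sidorenko [1]. Two known results make stopping safe with probability one. For symmetric weights and $d\ge3$, all non-consensus fixed points are unstable [1], as they are for the corresponding gradient flow [3]. For independently chosen weights, on the circle or on the complete graph, almost every weight matrix has only consensus and antipodal fixed points [1, Theorem 2], and the antipodal ones are unstable.

The closest earlier work is that of Sidorenko and Thunberg [2]. They show that a graph of $d$ triangles with a common agent has fixed points of rank $d$ for an open set of weights, but they do not establish that these points attract. In a separate construction, for $d=2$ and $d=3$, they find attracting rotating motions, which never come to rest. Neither construction decides whether generic weights can bring the algorithm to rest in disagreement with positive probability.

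There is a reason to expect that they cannot. An attracting configuration survives a change of weights only up to a common rotation, and it normally starts to drift. Such drift is familiar in formation control [4], where it can be cancelled by compensating inputs [5]. Similarly, the manifolds of stable equilibria that Sclosa [6] found on the circle are destroyed by generic weights, by [1].

We show that the graph itself can forbid the drift, and we determine how many partially informed agents this takes. Put
$$p_1(m)=2\lceil m/2\rceil+2,\qquad p_2(d)=\max\{6,\,2d-2\}.$$
Our contributions are the following.

i) For $d\ge3$, no graph with fewer than $p_2(d)$ partially informed agents stalls, and some graph with $p_2(d)$ such agents does. There are also stalling symmetric graphs of any prescribed connectivity.

ii) For generic weights on any strongly connected graph, there are no fixed points of rank two, and a fixed point of rank $m\ge3$ requires $p_1(m)$ partially informed agents. This number is attained. The lower bound contains both cases of [1, Theorem 2]. The construction in [2] uses $2m$ such agents.

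Our constructions use the planar triangle of [2]. To first order it behaves like a skate, which can glide and pivot but cannot slip sideways. Enough skates lock all rotations, and the other agents stabilize the locked configuration. The idea of stabilizing a system with such constraints to a manifold of equilibria comes from nonholonomic control [7]. Here the feedback must also be produced by the algorithm itself, using non-negative weights.

Sections 2 and 3 fix the notation and the problem. Section 4 treats the differential. Section 5 proves the lower bounds, and Section 6 gives the matching constructions. Section 7 concludes, and three technical proofs are placed in the appendix.

## 2 Preliminaries

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a strongly connected directed graph without loops on $n\ge2$ agents, and $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$. Agent $i$ is *partially informed* if $|\mathcal N_i|<n-1$. These agents form the set $\mathcal P$, and $p(\mathcal G)=|\mathcal P|$. A graph is *symmetric* if the reverse of each edge is an edge. It is *$t$-connected* if $n>t$ and it stays strongly connected when fewer than $t$ agents are deleted.

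Let $\mathcal B(\mathcal G)$ be the linear space of real $n\times n$ matrices supported on $\mathcal E$. Let $\mathcal A(\mathcal G)$ be the set of matrices $A=[a_{ij}]$ whose off-diagonal part lies in $\mathcal B(\mathcal G)$, is positive on $\mathcal E$, and satisfies $a_{ii}>\sum_{j\ne i}a_{ij}$ for all $i$. It carries Lebesgue measure in its $n+|\mathcal E|$ free entries. In particular, the weights on opposite edges vary independently.

The *rank* of $x=(x_1,\dots,x_n)\in(\mathbb S^{d-1})^n$ is the dimension of the span of the $x_i$. The tangent space at $x$ is $\mathcal T=\{v:v_i\perp x_i\ \forall i\}$, and $\mathcal T_{\mathcal I}$ is the subspace supported on a set $\mathcal I$ of agents. For a skew-symmetric matrix $\Xi$, we call $\Xi x=(\Xi x_i)_i$ a *rotation vector*. If $x$ has rank $d$, these vectors form a space of dimension $d(d-1)/2$.

We write $e_1,\dots,e_d$ for the standard basis, and $P_z=I_d-zz^T/\|z\|^2$ for $z\ne0$. A matrix is *Hurwitz* if all its eigenvalues have negative real part.

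We use three standard results.

**(F1)** A semialgebraic set is a finite union of smooth submanifolds [8].

**(F2)** Let a $C^1$ self-map of a manifold have an everywhere invertible differential. The points whose iterates converge to a fixed point having an eigenvalue of modulus greater than one form a set of measure zero [9, Theorem 2].

**(F3)** The system $\dot v=Lv+Gw$, $y=Hv$ is *controllable* if no proper $L$-invariant subspace contains the range of $G$. It is *observable* if $H$ annihilates no complex eigenvector of $L$. If both properties hold, some compensator $\dot\zeta=H_1\zeta+H_2y$, $w=H_3\zeta$ makes the closed loop Hurwitz [10].

## 3 Consensus algorithm

For $A\in\mathcal A(\mathcal G)$ and $d\ge2$, the algorithm is $x(k+1)=f(x(k))$, where
$$f_i(x)=\frac{\sum_ja_{ij}x_j}{\rho_i},\qquad \rho_i=\Big\|\sum_ja_{ij}x_j\Big\|.\tag{1}$$
The consensus set $\mathcal C$ consists of the points with $x_1=\dots=x_n$. A fixed point is *unstable* if the differential $\mathcal Df(x)$ has an eigenvalue of modulus greater than one.

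### 3.1 Stalling

Let $\mathcal S(A)$ be the set of initial points whose iterates converge to some $x_\infty\notin\mathcal C$. Let $\mathcal S_{\exp}(A)$ be the subset on which $\|f^k(x)-x_\infty\|=O(\theta^k)$ for some $\theta<1$, which may depend on $x$.

We say that $\mathcal G$ *stalls in dimension $d$* if the Borel set
$$\{(A,x):A\in\mathcal A(\mathcal G),\ x\in\mathcal S_{\exp}(A)\}$$
has positive measure.

### 3.2 Fixed points and their linearization

For a matrix $B=[b_{ij}]$ with zero diagonal, define
$$g_i(B,x)=P_{x_i}\sum_jb_{ij}x_j .$$
At a zero $x$ of $g(B,\cdot)$, put $\lambda_i=\sum_jb_{ij}x_i^Tx_j$ and $\Omega=B-\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Then $\sum_j\Omega_{ij}x_j=0$ for all $i$, and the linearization $L:\mathcal T\to\mathcal T$ of $g(B,\cdot)$ is
$$(Lv)_i=P_{x_i}\sum_j\Omega_{ij}v_j.\tag{2}$$
Common rotations preserve zeros, so $L$ vanishes on rotation vectors.

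Now let $B$ be the off-diagonal part of $A$. Diagonal dominance gives $x_i^T\sum_ja_{ij}x_j>0$, so the fixed points of $f$ are exactly the zeros of $g(B,\cdot)$. At a fixed point, $\rho_i=a_{ii}+\lambda_i$ and
$$(\mathcal Df(x)v)_i=v_i+\rho_i^{-1}(Lv)_i.\tag{3}$$

## 4 Properties of the differential

Invertibility of the differential is proved in [1, Proposition 1] under the condition $a_{ii}>\sqrt2\sum_{j\ne i}a_{ij}$. We need it on all of $\mathcal A(\mathcal G)$, so we first remove the factor $\sqrt2$.

**Lemma 1.** *If $A\in\mathcal A(\mathcal G)$, then $\mathcal Df(x)$ is invertible for every $x$.*

**Proof:** Suppose $\mathcal Df(x)v=0$ with $\max_j\|v_j\|=\|v_i\|=1$. Then $\sum_ja_{ij}x_j$ and $\sum_ja_{ij}v_j$ are both multiples of $f_i(x)$. Put $u_j=x_j\cos\phi+v_j\sin\phi$, with $\phi$ chosen so that $u_i\perp f_i(x)$. Since $v_j\perp x_j$, we have $\|u_j\|\le1=\|u_i\|$. Hence
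$$0=u_i^T\sum_ja_{ij}u_j\ge a_{ii}-\sum_{j\ne i}a_{ij}>0,$$
a contradiction. ∎

**Lemma 2.** *Every fixed point $x\notin\mathcal C$ of rank less than $d$ is unstable.*

**Proof:** Choose $w\ne0$ orthogonal to all states. On tangent vectors of the form $(\alpha_iw)_i$, the differential acts as the irreducible non-negative matrix $[a_{ij}/\rho_i]$. Its row sums are at least one by the triangle inequality. One of them exceeds one, since some edge joins distinct states. By the Perron–Frobenius theorem, its spectral radius exceeds one. ∎

Fixed points of full rank require a different obstruction.

**Lemma 3.** *Let $A\in\mathcal A(\mathcal G)$. The initial points whose iterates converge exponentially to a fixed point at which $\mathcal Df$ has a nontrivial Jordan block for the eigenvalue $1$ form a set of measure zero.*

**Proof:** See Appendix A.1. ∎

## 5 Graphs with few partially informed agents

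### 5.1 Generic weights

We call $B\in\mathcal B(\mathcal G)$ *generic* if it has the following two properties.

**(G1)** The entries $b_{ij}$, $(i,j)\in\mathcal E$, are algebraically independent over $\mathbb Q$.

**(G2)** For every $m\ge2$, every zero $x\in(\mathbb S^{m-1})^n$ of $g(B,\cdot)$, and every $B'\in\mathcal B(\mathcal G)$, the vector $g(B',x)$ lies in the range of $L$.

Almost every $B$ is generic. This is clear for (G1). For (G2), we use Sard's theorem, as in [1]. For each $m$, split $\{(B,x):g(B,x)=0\}$ into finitely many manifolds by (F1). Almost every $B$ is a regular value of the projection of each manifold to $\mathcal B(\mathcal G)$. At a zero above such a $B$, every $B'$ lifts to a tangent vector $(B',v)$. Differentiating $g=0$ gives $g(B',x)+Lv=0$.

In the next two lemmas, $B$ is generic and $x\in(\mathbb S^{m-1})^n$ is a zero of $g(B,\cdot)$ of rank $m\ge2$. Define
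$$W_i=\operatorname{span}\{x_j:j\in\mathcal N_i\cup\{i\}\},\qquad \mathcal Y=\{\eta\in\mathbb R^n:\eta^T\Omega=0,\ \eta_i=0\ \forall i\notin\mathcal P\}.$$

**Lemma 4.** *If $y\in\mathcal T$ is orthogonal to the range of $L$, then $y_i\perp W_i$ for all $i$, and $(e_c^Ty_i)_i\in\mathcal Y$ for $c=1,\dots,m$.*

**Proof:** Apply (G2) with $B'$ supported on a single edge $(i,j)$. This gives $y_i^Tx_j=0$, so $y_i\perp W_i$. If $i\notin\mathcal P$, then $W_i=\mathbb R^m$ and $y_i=0$.

By (2), the equation $L^Ty=0$ says that $\sum_i\Omega_{ij}y_i$ is a multiple of $x_j$ for every $j$. Each term of this sum is orthogonal to $x_j$, so the sum is zero. ∎

The next lemma says that each dimension of $\mathcal Y$ requires two partially informed agents.

**Lemma 5.** *Let $\kappa=\dim\mathcal Y$. Then $2\kappa\le p(\mathcal G)$. Moreover, there is a set $\mathcal J$ of $\kappa$ agents, each with $\dim W_i\ge2$, such that every $\eta\in\mathcal Y$ is determined by its entries in $\mathcal J$.*

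**Proof:** Let $\mathcal I_0=\{i:\dim W_i=1\}$. Since $m\ge2$, we have $\mathcal I_0\subset\mathcal P$, and connectivity gives $\mathcal I_0\ne\mathcal V$. We first show that the rows of $\Omega$ indexed by $\mathcal I_0$ are independent.

Choose signs $s_j$ such that $s_ix_i=s_jx_j$ whenever $x_i=\pm x_j$. For $i\in\mathcal I_0$ we have $\lambda_i=\sum_js_is_jb_{ij}$. The principal minor of $\Omega$ on $\mathcal I_0$ is therefore given by an integer polynomial in the $b_{ij}$. Substituting $b_{ij}=s_is_j$ turns this polynomial, up to sign, into a proper principal minor of the Laplacian of $\mathcal G$. That minor is nonzero by strong connectivity. Thus the polynomial is nonzero, and (G1) proves the independence.

Extend $\mathcal I_0$ to a set $\mathcal I\subset\mathcal P$ that indexes a basis of the span of the rows in $\mathcal P$. Then $\mathcal J=\mathcal P\setminus\mathcal I$ has the stated properties. It remains to prove $|\mathcal J|\le|\mathcal I|$.

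Let $\mathbb F$ be the field generated over $\mathbb Q$ by the entries of the rows in $\mathcal I$. Its transcendence degree is at most $\sum_{i\in\mathcal I}(|\mathcal N_i|+1)$. For $i\in\mathcal J$, let $U_i$ consist of the real linear combinations of these rows that are supported on $\mathcal N_i\cup\{i\}$. This space contains row $i$ and has a basis with entries in $\mathbb F$. Its elements are linear relations among the states that span $W_i$, so
$$\dim U_i\le|\mathcal N_i|+1-\dim W_i\le|\mathcal N_i|-1.$$
For each $i\in\mathcal J$, adjoin to $\mathbb F$ the coordinates of row $i$ in this basis. The resulting field contains every $b_{ij}$ with $i\in\mathcal P$. By (G1),
$$\sum_{i\in\mathcal P}|\mathcal N_i|\le\sum_{i\in\mathcal I}(|\mathcal N_i|+1)+\sum_{i\in\mathcal J}(|\mathcal N_i|-1).$$
Hence $|\mathcal J|\le|\mathcal I|$. ∎

### 5.2 Main result

**Theorem 1.** *Let $\mathcal G$ be strongly connected and $d\ge2$. For almost every $A\in\mathcal A(\mathcal G)$, the following statements hold.*

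*i) There is no fixed point of rank two. If there is a fixed point of rank $m\ge3$, then $p(\mathcal G)\ge p_1(m)$.*

*ii) If $d=2$ or $p(\mathcal G)<p_1(d)$, then $\mathcal S(A)$ has measure zero.*

*iii) If $p(\mathcal G)<p_2(d)$, then $\mathcal S_{\exp}(A)$ has measure zero.*

**Proof:** Let the off-diagonal part of $A$ be generic.

i) Given a fixed point of rank $m\ge2$, identify the span of its states with $\mathbb R^m$. The kernel of $L$ contains the rotation vectors. Hence the orthogonal complement of its range has dimension at least $m(m-1)/2$.

By Lemmas 4 and 5, a vector $y$ in this complement is determined by the components $y_i$, $i\in\mathcal J$. Each of these lies in a space of dimension at most $m-2$. Thus
$$m(m-1)/2\le\kappa(m-2).\tag{4}$$
This is impossible for $m=2$. For $m\ge3$ it reads $2\kappa\ge m+1+2/(m-2)$, which for integer $\kappa$ is equivalent to $2\kappa\ge p_1(m)$. Lemma 5 gives the claim.

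ii) By i), every fixed point has rank less than $d$. Apply Lemmas 1 and 2 and (F2).

iii) The case $p(\mathcal G)<6$ is covered by ii), so suppose $p(\mathcal G)<2d-2$. Non-consensus limits of rank less than $d$ are excluded as in ii). Let $x$ be a fixed point of rank $d$.

Lemma 5 gives $\kappa\le d-2$. Hence some skew-symmetric $\Xi\ne0$ vanishes on the space $\{\sum_i\rho_i\eta_ix_i:\eta\in\mathcal Y\}$. For every $y$ orthogonal to the range of $L$, Lemma 4 yields
$$\sum_i\rho_i\,y_i^T\Xi x_i=\sum_{c=1}^de_c^T\,\Xi\sum_i\rho_i(e_c^Ty_i)x_i=0.$$
Therefore $(\rho_i\Xi x_i)_i=Lv$ for some $v$. By (3),
$$(\mathcal Df(x)-I)v=\Xi x\ne0,\qquad(\mathcal Df(x)-I)\Xi x=0.$$
Every fixed point of rank $d$ thus has a nontrivial Jordan block at $1$, and Lemma 3 applies. ∎

## 6 Graphs that stall

We first show that additional agents can implement any linear feedback that respects rotations. We then build a network whose fixed points persist, and use this feedback to stabilize it. Zero weights are allowed during the construction and are made positive at the end.

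### 6.1 Relay agents

Fix a configuration $x^*$ whose states include $\pm e_1,\dots,\pm e_d$. A *signal* is an $\mathbb R^d$-valued function of $x$, defined near $x^*$, that is built from the states by finitely many conical combinations and normalizations. A signal $\sigma$ may be normalized only if $\sigma(x^*)\ne0$.

**Lemma 6.** *Every linear map $G:\mathcal T\to\mathbb R^d$ that vanishes on rotation vectors equals $\mathcal D\sigma(x^*)$ for some signal $\sigma$ with $\sigma(x^*)=0$.*

**Proof:** The pairs $(\sigma(x^*),\mathcal D\sigma(x^*))$ form a convex cone $\Sigma$. For every $z\in\mathbb R^d$, it contains some pair $(z,G_z)$. Normalizing a signal and multiplying it by $\|z\|$ shows that
$$(z,G)\in\Sigma,\ z\ne0\quad\Longrightarrow\quad(z,P_zG)\in\Sigma.\tag{5}$$

Let $\Sigma_0=\{G:(0,G)\in\Sigma\}$. Take $G\in\Sigma_0$, $z\ne0$ and $s>0$. Applying (5) to $(z,G_z+sG)$ and adding $(-z,G_{-z})$ gives
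$$P_zG_z+G_{-z}+sP_zG\in\Sigma_0.$$
Divide by $s$ and let $s\to\infty$. It follows that the closure $\overline{\Sigma}_0$ is invariant under left multiplication by every $P_z$.

For a unit vector $z$, the matrix $zz^T$ is a product of $d-1$ such projections. Any two unit vectors $z,z'$ can be joined by a finite chain of unit vectors $z_j$ with positive consecutive inner products. The product of the matrices $z_jz_j^T$ is then a positive multiple of $zz'^T$. Every $d\times d$ matrix is a conical combination of such matrices.

Consequently $\overline{\Sigma}_0$ is invariant under left multiplication by all matrices. It is therefore a linear space in which any row of an element can be isolated and moved to any position. Hence it consists of all linear maps that vanish on $\mathcal T_0=\bigcap_{G\in\Sigma_0}\ker G$. A convex set and its closure have the same relative interior, so $\Sigma_0=\overline{\Sigma}_0$.

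It remains to show that each $v\in\mathcal T_0$ is a rotation vector. If $(z,G)\in\Sigma$, then $Gv=-G_{-z}v$, so $Gv$ depends only on $z$. Call this vector $\Xi z$. The map $\Xi$ is additive and positively homogeneous on $\mathbb R^d$, hence linear. By (5), $z^T\Xi z=0$ for all $z$, so $\Xi$ is skew-symmetric. The signal $\sigma=x_j$ gives $v_j=\Xi x_j^*$. ∎

**Proposition 1.** *Let $B_0$ be non-negative, with $g(B_0,x^*)=0$ and linearization $L_0$. Let $\mathcal I\subset\mathcal O$ be sets of agents, where the states in $\mathcal O$ include $\pm e_1,\dots,\pm e_d$. Let $\Gamma:\mathcal T\to\mathcal T_{\mathcal I}$ be a linear map that depends only on the components in $\mathcal O$ and vanishes on rotation vectors.*

*Then one can add finitely many agents, called relays, and add non-negative weights on edges from $\mathcal I$ and the relays to $\mathcal O$ and the relays, so that $x^*$ extends to a zero of $g$. With the old agents listed first, the new linearization has blocks $L_{11},L_{12},L_{21},L_{22}$ such that*
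$$L_{22}\text{ is Hurwitz},\qquad L_{11}-L_{12}L_{22}^{-1}L_{21}=L_0+\Gamma.\tag{6}$$

**Proof:** For each $i\in\mathcal I$, apply Lemma 6 to the agents in $\mathcal O$ and the map $v\mapsto(\Gamma v)_i$. This gives a signal $\sigma_i$.

Introduce one relay for each normalization in these signals. Its weights are the coefficients of the conical combination being normalized, which involves only $\mathcal O$ and earlier relays. Its reference state is the normalized value at $x^*$. Each relay $l$ has $\lambda_l>0$, and $L_{22}$ is block triangular with diagonal blocks $-\lambda_lI$. Thus $L_{22}$ is Hurwitz.

Each $\sigma_i$ is now a conical combination of states in $\mathcal O$ and relay states. Add its coefficients to row $i$. A coefficient of $x_i$ itself can be dropped, because $P_{x_i}x_i=0$.

Near the reference point, the relay equations determine the relay states as the intended normalized signals. Eliminating these states changes equation $i\in\mathcal I$ to $g_i(B_0,x)+P_{x_i}\sigma_i(x)$ and leaves the other old equations unchanged. Since $\sigma_i(x^*)=0$, the reduced equations vanish at $x^*$ and have linearization $L_0+\Gamma$. This linearization is the Schur complement in (6). ∎

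### 6.2 The reference network

Fix $d\ge3$, $q\ge3$ and $t\ge1$, and write $e=e_d$. Choose distinct unit vectors $u_1,\dots,u_q\perp e$. The network has three kinds of agents.

* **Hubs.** There are $q$ groups of $t$ hubs $h_{a1},\dots,h_{at}$, $a=1,\dots,q$. All have reference state $e$.
* **Pairs.** One *brake pair*, with direction $u_a$, is assigned to $h_{a1}$. Two *clamp pairs*, with directions $e_1$ and $e_2$, are assigned to each $h_{al}$ with $l\ge2$. A pair with direction $u$ consists of two agents $r,s$ with
$$x_r^*=-\tfrac12e+\tfrac{\sqrt3}2u,\qquad x_s^*=-\tfrac12e-\tfrac{\sqrt3}2u.$$
* **Frame agents.** There is one at each of $\pm e_1,\dots,\pm e_d$. For each pair there is also one, called $\bar r$, at $-x_r^*$.

The brakes will prevent rotation, and the clamps will hold each group of hubs together. There are no clamps when $t=1$. The agents that do not belong to pairs, including any added later, form the *core* $\mathcal K$.

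Give the pairs distinct powers of $10$ as gains $\gamma$. For a pair assigned to $h'=h_{al}$, put $h=h_{a1}$ and set
$$b_{rs}=b_{rh'}=\gamma,\qquad b_{sr}=b_{sh}=2\gamma,\qquad b_{h'r}=b_{h'\bar r}=1.\tag{7}$$
All other entries of $B_0$ are zero. Since $x_r^*+x_s^*+e=0$, we have $g(B_0,x^*)=0$. The frame components of $L_0v$ vanish, and
$$\begin{aligned}(L_0v)_r&=\gamma P_{x_r^*}(v_r+v_s+v_{h'}),\\(L_0v)_s&=2\gamma P_{x_s^*}(v_r+v_s+v_h),\\(L_0v)_{h'}&=\textstyle\sum P_e(v_r+v_{\bar r}),\end{aligned}\tag{8}$$
where the sum is over the pairs assigned to $h'$.

For a pair $\pi$, let $\Pi=\operatorname{span}\{e,u\}$, let $Q_\pi$ be the orthogonal projection onto $\Pi^\perp$, and put
$$\chi_\pi(v)=Q_\pi(2v_r-v_s).$$
Split $v_r$ and $v_s$ into angular components in $\Pi$ and components in $\Pi^\perp$. The diagonal block of $L_0$ belonging to $\pi$ is then
$$L_\pi=\gamma\begin{bmatrix}1&-1/2\\-1&2\end{bmatrix}\oplus\left(\gamma\begin{bmatrix}1&1\\2&2\end{bmatrix}\otimes I_{d-2}\right).\tag{9}$$
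This block is diagonalizable. Its nonzero eigenvalues are $\gamma(3\pm\sqrt3)/2$ and $3\gamma$, and no two pairs share any of them. Its kernel is $\{(\omega,-\omega):\omega\in\Pi^\perp\}$. Its range is the kernel of $\chi_\pi$ in the tangent space of the pair.

Equation (8) gives
$$\chi_\pi(L_0v)=2\gamma\,Q_\pi(v_{h'}-v_h).\tag{10}$$
For a brake the right-hand side is zero, whatever the hub does. This is the skate constraint.

Let $\chi=(\chi_\pi)_\pi$, which has rank $q(2t-1)(d-2)$. By (10), $\chi(L_0v)$ depends only on the $q(t-1)$ differences $v_{h_{al}}-v_{h_{a1}}\in e^\perp$, $l\ge2$. It also determines them, because the two clamp planes meet in $\mathbb Re$. Therefore
$$\mathcal R:=\ker\chi+L_0\mathcal T=\ker\chi+L_0\mathcal T_{\mathcal K}$$
is an $L_0$-invariant subspace that contains $\mathcal T_{\mathcal K}$ and has codimension
$$\nu=q(2t-1)(d-2)-q(t-1)(d-1).\tag{11}$$

Let $o(v)$ be the core part of $v$, taken modulo the rotation vectors of the core.

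**Lemma 7.** *If $u_1,\dots,u_q$ span $e^\perp$, then the system $\dot v=L_0v+w$ on $\mathcal R$, with input $w\in\mathcal T_{\mathcal K}$ and output $o(v)$, is controllable and observable.*

**Proof:** See Appendix A.2. ∎

For any enlargement of the core we define two graphs. In $\mathcal G_{\rm sym}$, the core is complete, and the agents of each pair are joined in both directions to each other and to the $t$ hubs of their group. This graph is symmetric and $t$-connected. The graph $\mathcal G_{\rm dir}$ has, in addition, all edges from the core to the pairs. For $t=1$ we have $p(\mathcal G_{\rm dir})=2q$.

**Lemma 8.** *Let $\mathcal G$ be either graph, and let $x^*$ extend the reference configuration. Let the pair rows of $B^*\in\mathcal B(\mathcal G)$ be positive multiples of those in (7). Suppose $g(B^*,x^*)=0$ and $\dim\ker L\le\nu$. Then, for all $B\in\mathcal B(\mathcal G)$ near $B^*$, there is a $\nu$-dimensional manifold $\mathcal Z_B$ of zeros of $g(B,\cdot)$. It depends smoothly on $B$, and $x^*\in\mathcal Z_{B^*}$.*

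**Proof:** See Appendix A.3. ∎

### 6.3 Main results

**Theorem 2.** *Let $d\ge3$, $t\ge1$ and $\alpha\ge1$. There exist*

*i) a strongly connected graph with $p(\mathcal G)=p_2(d)$, and*

*ii) a symmetric $t$-connected graph,*

*each with the following property. There are nonempty open sets $\mathcal A_0\subset\mathcal A(\mathcal G)$ and $\mathcal X_0\subset(\mathbb S^{d-1})^n$ such that, for every $(A,x)\in\mathcal A_0\times\mathcal X_0$, the iterates converge exponentially to a Lyapunov stable fixed point of rank $d$. All matrices in $\mathcal A_0$ satisfy $a_{ii}>\alpha\sum_{j\ne i}a_{ij}$.*

**Proof:** Take $q=\max\{3,d-1\}$, with $u_1,\dots,u_q$ spanning $e^\perp$. We use $\mathcal G_{\rm dir}$ with $t=1$ for i), and $\mathcal G_{\rm sym}$ for ii).

*Step 1: choosing the feedback.* By Lemma 7 and (F3), there are linear maps $H_1,H_2,H_3$, with $H_3$ taking values in $\mathcal T_{\mathcal K}$, such that
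$$\dot v=L_0v+H_3\zeta,\qquad\dot\zeta=H_1\zeta+H_2o(v)\tag{12}$$
is Hurwitz on the invariant subspace $\{v\in\mathcal R\}$. On the whole space, (12) therefore has at most $\nu$ eigenvalues outside the open left half-plane, counted with multiplicity. By adding decoupled stable states, we may assume that $\dim\zeta$ is a multiple of $d-1$.

To store $\zeta$, add $\dim\zeta/(d-1)$ core agents with zero rows and arbitrary reference states $x_M^*$. Denote their tangent components by $v_M$. Choose a skew-symmetric matrix $\xi(v)$ that depends linearly on the frame components of $v$ and satisfies $\xi(\Xi x^*)=\Xi$. This is possible because the frame has rank $d$. Put
$$\zeta=v_M-\xi(v)x_M^*,\qquad\Gamma(v,v_M)=\big(H_3\zeta,\ H_1\zeta+H_2o(v)+\xi(H_3\zeta)x_M^*\big).$$
The map $\Gamma$ depends only on the core, takes values in the core, and vanishes on rotation vectors. Since $\xi(L_0v)=0$, the operator $L_0+\Gamma$ is exactly (12) in the coordinates $(v,\zeta)$.

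*Step 2: implementing the feedback.* Apply Proposition 1 with $\mathcal I=\mathcal O=\mathcal K$, and include the relays in the core. Multiply the rows of all non-relay agents by $\varepsilon>0$. This preserves the zero $x^*$ and gives the linearization
$$L_\varepsilon=\begin{bmatrix}\varepsilon L_{11}&\varepsilon L_{12}\\L_{21}&L_{22}\end{bmatrix}.$$
We use the usual separation of time scales [11]. As $\varepsilon\to0$, one group of eigenvalues tends to the spectrum of $L_{22}$. If $N_1$ is the size of $L_{11}$, then (6) gives
$$\varepsilon^{-N_1}\det(\varepsilon\mu I-L_\varepsilon)\longrightarrow\det(-L_{22})\det(\mu I-L_0-\Gamma),$$
locally uniformly in $\mu$. The other $N_1$ eigenvalues are thus $\varepsilon$ times numbers that converge to the eigenvalues of $L_0+\Gamma$.

For small $\varepsilon$, at most $\nu$ eigenvalues of $L=L_\varepsilon$ lie outside the open left half-plane. Fix such an $\varepsilon$, and call the resulting non-negative matrix $B^*$. It is supported on $\mathcal G_{\rm sym}$, and Lemma 8 provides the manifolds $\mathcal Z_B$.

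*Step 3: convergence.* Let $A^*=B^*+\operatorname{diag}(\rho-\lambda_i)$. For large $\rho$, this matrix satisfies the dominance condition with factor $\alpha$. By (3), $\mathcal Df(x^*)=I+L/\rho$, and for large $\rho$ this has at most $\nu$ eigenvalues outside the open unit disk.

For $A$ near $A^*$, with off-diagonal part $B$, choose local coordinates $(y,z)$ that depend smoothly on $A$ and satisfy $\mathcal Z_B=\{z=0\}$. Since this manifold consists of fixed points,
$$f(y,z)=(y+G_1z,\ G_2z),$$
where the matrices $G_1,G_2$ are continuous in $(A,y,z)$. At $(A^*,x^*)$, the $y$-directions account for $\nu$ eigenvalues equal to one. Hence $G_2$ has spectral radius less than one there.

In a suitable norm, $\|G_2\|\le\theta<1$ and $\|G_1\|\le C$ on a neighborhood of $(A^*,x^*)$. While an orbit stays in this neighborhood,
$$\|z(k)\|\le\theta^k\|z(0)\|,\qquad\|y(k+1)-y(k)\|\le C\theta^k\|z(0)\|.$$
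By induction, orbits that start in a sufficiently small product neighborhood of $(A^*,x^*)$ never leave the larger one, and they converge exponentially to a point of $\mathcal Z_B$. The same bounds show that the limit is Lyapunov stable. It has rank $d$ because it is close to $x^*$.

Finally, $A^*$ lies in the closure of $\mathcal A(\mathcal G)$. Each of its neighborhoods therefore meets $\mathcal A(\mathcal G)$ in a nonempty open set. ∎

For $d=3$ and $t=1$, the symmetric example is a complete graph with three triangles attached, each at a single agent. With symmetric weights, all non-consensus fixed points on this graph are unstable [1]. With independent weights, it stalls.

Step 3 also applies to the time-one map of $\dot x=g(B,x)$. The same graphs therefore stall for the continuous-time high-dimensional Kuramoto model.

**Theorem 3.** *Let $3\le m\le d$. There is a strongly connected graph with $p(\mathcal G)=p_1(m)$ such that every matrix in some nonempty open subset of $\mathcal A(\mathcal G)$ has a fixed point of rank $m$.*

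**Proof:** By embedding $\mathbb R^m$ in $\mathbb R^d$, we may assume $d=m$. Use $\mathcal G_{\rm dir}$ with $t=1$ and $q=p_1(m)/2$. As noted after (4), $\nu=q(m-2)\ge m(m-1)/2$.

Let $\mathcal T'$ be the set of $v$ for which the pair components of $L_0v$ vanish. By (9) and (10), these components range over a subspace of codimension $\nu$ in the tangent space of the pairs. Hence $\dim\mathcal T'=\dim\mathcal T_{\mathcal K}+\nu$.

The rotation vectors form a subspace of $\mathcal T'$ of dimension at most $\nu$. There is thus a linear map $S:\mathcal T\to\mathcal T_{\mathcal K}$ that vanishes on them and maps $\mathcal T'$ onto $\mathcal T_{\mathcal K}$. Let $\Gamma$ be $S$ minus the core components of $L_0$. Then $\ker(L_0+\Gamma)=\mathcal T'\cap\ker S$ has dimension $\nu$.

Apply Proposition 1 with $\mathcal I=\mathcal K$ and with $\mathcal O$ the set of all agents, and include the relays in the core. By (6), the resulting non-negative matrix $B^*$ has $\dim\ker L=\nu$. Lemma 8 gives a zero of rank $m$ for every nearby $B\in\mathcal B(\mathcal G_{\rm dir})$. Take those $B$ that are positive on all edges, together with any dominant diagonal. ∎

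Theorems 1–3 and Fubini's theorem give the announced thresholds.

**Corollary 1.** *No graph stalls in dimension two. For $d\ge3$, the minimum of $p(\mathcal G)$ over all graphs that stall in dimension $d$ is $\max\{6,2d-2\}$. For $3\le m\le d$, its minimum over all graphs that have fixed points of rank $m$ for a set of weights of positive measure is $2\lceil m/2\rceil+2$.*

## 7 Conclusions

For generic weights and initial points, convergence of the algorithm implies consensus on the circle. It also does so on every sphere when at most five agents are partially informed. On each sphere of dimension at least two, the implication fails for suitable graphs, and no fixed level of connectivity or diagonal dominance restores it.

For large $d$, persistent fixed points of full rank require about $d$ partially informed agents, whereas stalling requires about $2d$. Between these thresholds, every fixed point of full rank has a Jordan block for generic weights.

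For $d=3,4,5$ the two thresholds coincide, so the answer does not depend on the rate of convergence. For $d\ge6$ and $p_1(d)\le p(\mathcal G)<p_2(d)$, we have not excluded slower than exponential convergence on a set of positive measure. We have also not estimated the total number of agents in the constructions.

## A Proofs

### A.1 Proof of Lemma 3

We use the sequence-space method of Irwin [12]. The fixed points in question form a semialgebraic set. By (F1), it suffices to treat limits in a submanifold $\mathcal Z$ of this set.

Let $\ell=\dim\mathcal Z$ and $N=n(d-1)$. Fix $z_0\in\mathcal Z$, and put $M=\mathcal Df(z_0)$. The tangent space of $\mathcal Z$ lies in $\ker(M-I)$. Because of the Jordan block, the eigenvalue $1$ has algebraic multiplicity greater than $\ell$. Hence fewer than $N-\ell$ eigenvalues lie in the open unit disk.

Call a rational $\theta\in(0,1)$ *admissible* at $z_0$ if it is not the modulus of an eigenvalue of $M$. Let $E_\theta$ be the Banach space of sequences $w=(w_k)_{k\ge0}$ in $\mathbb R^N$ with finite norm $\sup_k\theta^{-k}\|w_k\|$. In a chart at $z_0$, define
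$$\Psi(z,w)=\big(z+w_{k+1}-f(z+w_k)\big)_{k\ge0}.$$
Since $f$ is smooth and fixes each $z\in\mathcal Z$, this is a $C^1$ map from a neighborhood of $(z_0,0)$ in $\mathcal Z\times E_\theta$ into $E_\theta$.

Its partial derivative at $(z_0,0)$ is $w\mapsto(w_{k+1}-Mw_k)_k$. For admissible $\theta$ this operator is onto. Indeed, the inhomogeneous recursion can be solved by summing forward on the spectral subspace for moduli below $\theta$, and backward on the subspace for moduli above $\theta$. The kernel has dimension equal to the number of eigenvalues of modulus below $\theta$, which is less than $N-\ell$.

By the implicit function theorem, the zeros of $\Psi$ near $(z_0,0)$ form a $C^1$ manifold of dimension less than $N$. Its image under $(z,w)\mapsto z+w_0$ has measure zero. For each rational $\theta$, countably many of these neighborhoods cover all points $(z_0,0)$ at which $\theta$ is admissible. Let $\mathcal X$ be the union of the resulting null sets.

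Suppose an orbit converges exponentially to $z\in\mathcal Z$. Choose $\theta$ admissible at $z$ and strictly larger than the convergence factor. The tails of the error sequence tend to zero in $E_\theta$, so some iterate lies in $\mathcal X$. By Lemma 1, $f$ is a local diffeomorphism, and thus $\bigcup_kf^{-k}(\mathcal X)$ has measure zero. ∎

### A.2 Proof of Lemma 7

*Controllability.* An $L_0$-invariant subspace containing $\mathcal T_{\mathcal K}$ has the form $\mathcal T_{\mathcal K}\oplus\mathcal R'$, with $\mathcal R'$ supported on the pairs. The space $\mathcal R'$ contains the pair components of $L_0\mathcal T_{\mathcal K}$. It is invariant under $\bigoplus_\pi L_\pi$, and hence under the spectral projections of this operator. Each nonzero eigenvalue belongs to a single pair.

Fix a pair, and displace all hubs of its group by the same vector. A displacement $\omega\in\Pi^\perp$ produces $\gamma(\omega,2\omega)$ on the pair. These vectors fill the eigenspace of $3\gamma$. A unit angular displacement in $\Pi$ produces $-\frac\gamma2(1,2)^T$. This is not an eigenvector of the first matrix in (9), so it has nonzero components along both of its eigenvectors.

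Thus $\mathcal R'$ contains the range of every $L_\pi$. The invariant subspace therefore contains $\ker\chi$ and $L_0\mathcal T_{\mathcal K}$, and hence all of $\mathcal R$.

*Observability.* Let $v$ lie in the complexification of $\mathcal R$, with $L_0v=\mu v$ and $o(v)=0$. We must show that $v=0$. Write $v=\Xi x^*+w$, where $\Xi$ is skew-symmetric and $w$ is supported on the pairs. The frame components of $L_0v$ vanish, so $\mu\Xi=0$. It follows that $L_0w=\mu w$.

Suppose $\mu\ne0$. Then $\Xi=0$, and $w$ is supported on at most one pair. The hub equation in (8) gives $P_ew_r=0$. Since $w_r\perp x_r^*$ and $e^Tx_r^*\ne0$, we get $w_r=0$. The equation for $r$ now gives $P_{x_r^*}w_s=0$, and likewise $w_s=0$.

Suppose $\mu=0$, in which case we may take $v$ real. On each pair, $w=(\omega_\pi,-\omega_\pi)$ with $\omega_\pi\in\Pi^\perp$. The hub equations give $\omega_\pi=0$ for each brake, and $\omega_\pi+\omega_{\pi'}=0$ for the two clamps assigned to a hub.

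By (10), $\chi_\pi$ vanishes on $\mathcal R$ for each brake. Put $\beta=3\sqrt3$ and $c_a=\beta u_a-e$, so that $2x_r^*-x_s^*=c_a/2$ for the brake of group $a$. Then $\Xi c_a$ lies in $\operatorname{span}\{e,u_a\}$. It is also orthogonal to $c_a$, so
$$\Xi c_a=\tau_a(u_a+\beta e)$$
for some scalar $\tau_a$. For $a\ne b$, skew-symmetry gives
$$0=c_b^T\Xi c_a+c_a^T\Xi c_b=\beta(\tau_a+\tau_b)(u_a^Tu_b-1).$$
The directions are distinct, so $\tau_a+\tau_b=0$. Since $q\ge3$, all $\tau_a$ vanish. The vectors $c_a$ span a space of dimension at least $d-1$, so $\Xi$ has rank at most one. A skew-symmetric matrix has even rank, and hence $\Xi=0$.

Now $w=v\in\mathcal R$. By (10), for the two clamps assigned to a hub there is a common vector $\delta$ with
$$3\omega_\pi=2\gamma_\pi Q_\pi\delta,\qquad3\omega_{\pi'}=2\gamma_{\pi'}Q_{\pi'}\delta.$$
Adding these equations and taking the inner product with $\delta$ gives $\gamma_\pi\|Q_\pi\delta\|^2+\gamma_{\pi'}\|Q_{\pi'}\delta\|^2=0$. Thus $\omega_\pi=\omega_{\pi'}=0$, and $v=0$. ∎

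### A.3 Proof of Lemma 8

Suppose all hubs of a group have the same state $z$. For a pair in this group, choose a unit vector $u\perp z$ and put
$$x_r=z\cos\phi_r+u\sin\phi_r,\qquad x_s=z\cos\phi_s+u\sin\phi_s.$$
Let $\beta_r$ and $\beta_s$ be the total weights that $r$ and $s$ give to the hubs. These agents have no neighbors other than their partner and these hubs. Hence $g_r=g_s=0$ is equivalent to
$$b_{rs}\sin(\phi_s-\phi_r)-\beta_r\sin\phi_r=0,\qquad b_{sr}\sin(\phi_r-\phi_s)-\beta_s\sin\phi_s=0.$$
These equations involve neither $z$ nor $u$. At $B^*$ they have the solution $(2\pi/3,-2\pi/3)$. Their Jacobian there is, up to positive row factors, the first matrix in (9), which is invertible. The solution therefore continues smoothly to all nearby $B$.

Let $\mathcal M_B$ consist of the configurations near $x^*$ in which the hubs of each group coincide and each pair has the form above, with the continued angles. It is a manifold that depends smoothly on $B$. Its parameters are the core states, subject to $q(t-1)$ coincidences, and one direction $u$ for each of the $q(2t-1)$ pairs. By (11),
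$$\dim\mathcal M_B=\dim\mathcal T_{\mathcal K}+\nu.$$

The pair equations hold identically on $\mathcal M_B$. In local frames, the core equations are $\dim\mathcal T_{\mathcal K}$ further scalar equations on this manifold. The kernel of their differential at $(B^*,x^*)$ lies in $\ker L$, so it has dimension at most $\nu$. The differential is therefore onto, and the implicit function theorem gives the manifolds $\mathcal Z_B$. ∎
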